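# Monotone dynamics and dominated strategies: a sharp logarithmic bound in two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both populations in a finite two-player game follow monotonic dynamics, any interior solution spends a total time of order at least $\ln t$, up to time $t$, on strategies other than a given strictly dominated pure strategy. We show that this bound is attained in a $3\times2$ constant-sum game. In discrete time, this happens from almost every initial condition, for all payoff functional dynamics whose growth rates are $C^1$ functions of payoffs with positive derivative, the row population's being nonconvex. This includes the discrete-time replicator dynamics. In continuous time, it happens from an open set of initial conditions. We also prove dual results on dominated mixed strategies.

## 1. Introduction

Monotonic dynamics eliminate pure strategies strictly dominated by other pure strategies (Nachbar, 1990; Samuelson and Zhang, 1992), but may retain those dominated only by mixed strategies. The classical examples have one population and four strategies. Survival occurs there for almost all initial conditions under the discrete-time replicator dynamics (Dekel and Scotchmer, 1992; see also Cabrales and Sobel, 1992), and for an open set of them under nonconvex dynamics in continuous time (Hofbauer and Weibull, 1996). Viossat (2011, 2015) unifies these results and gives a dual example for dominated mixed strategies. Without monotonicity, a dominated strategy may even converge to frequency one (Mertikopoulos and Viossat, 2022).

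Viossat (2011, Proposition 2) also exhibits a $3\times2$ game in which a dominated strategy takes over a population following monotonic dynamics. His opponent, however, is driven by hand. We ask how much of this takeover remains when the opponent is an evolving population too.

Almost all of it remains. Consider the discrete-time replicator dynamics, without background fitness, in the constant-sum game

$$
\begin{array}{c|cc}
 & L & R\\ \hline
T & 9,\,1 & 1,\,9\\
M & 4,\,6 & 4,\,6\\
B & 1,\,9 & 9,\,1
\end{array}
$$

Strategy $M$ earns 4, while tossing a coin between $T$ and $B$ earns 5. Yet from almost every initial condition, the frequencies of $T$ and $B$, summed over the first $t$ periods, add up to $O(\ln t)$. We also show that no finite two-player game and no monotonic dynamics can give a smaller order. The example thus has the smallest possible size, a set of initial conditions of full measure, and the optimal rate. To our knowledge, both the lower bound and its attainment are new.

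Section 2 gives the definitions. Section 3 states the results and proves the lower bound. Sections 4 and 5 treat discrete and continuous time. Section 6 compares two populations with one and three, and Section 7 discusses background fitness and the limits of the results. One estimate is deferred to the appendix.

## 2. Framework and the game

Two populations play a finite two-player game. Their states are mixed strategies $\mathbf x$ and $\mathbf y$. Row $i$ earns $U_i(\mathbf y)$ and column $j$ earns $\tilde U_j(\mathbf x)$.

**Dynamics.** Row $i$ has a growth rate $g_i(\mathbf x,\mathbf y)$, Lipschitz on the product of the simplices. In continuous and discrete time, respectively,

$$
\dot x_i=x_i\Big[g_i-\sum_k x_kg_k\Big],\qquad x_i(n+1)=\frac{x_i(n)\,e^{g_i}}{\sum_k x_k(n)\,e^{g_k}} .
$$

In both cases $\ln(x_i/x_k)$ changes at rate $g_i-g_k$. The columns evolve in the same way, with Lipschitz growth rates $\tilde g_j$.

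The dynamics is *monotonic* if $g_i>g_k\Leftrightarrow U_i>U_k$ at every state, and likewise for the columns. In particular, equal payoffs give equal growth rates.

It is a *regular payoff functional dynamics* if $g_i=F(U_i(\mathbf y))$ and $\tilde g_j=\tilde F(\tilde U_j(\mathbf x))$, where $F$ and $\tilde F$ are $C^1$ with positive derivative on a common open interval containing the payoffs. The discrete-time dynamics in Viossat (2011) have $F=\ln(C+f)$, where $C$ is background fitness. The discrete-time replicator dynamics has $F(u)=\tilde F(u)=\ln(C+u)$.

**Domination and elimination.** Domination is always strict, and may be by a mixed strategy. A mixed strategy $\mathbf q$ is *eliminated* if $\prod_i x_i(t)^{q_i}\to0$, and *survives* otherwise. We measure the time not spent on a pure strategy $d$ by

$$
N_d(t)=\int_0^t(1-x_d(s))\,ds\qquad\text{or}\qquad N_d(t)=\sum_{n<t}(1-x_d(n)).
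$$

All initial conditions are interior, and "almost every" refers to Lebesgue measure.

**The game.** For $b<m<a$, let $\Gamma$ be the game with row payoffs

$$
\begin{array}{c|cc}
 & L & R\\ \hline
T & a & b\\
M & m & m\\
B & b & a
\end{array}
$$

in which the two players' payoffs always sum to $a+b$. The row payoffs are those of Viossat (2011). Put

$$
\mathbf q=(1/2,0,1/2),\qquad \gamma=F(m)-\frac{F(a)+F(b)}2 .
$$

A continuous function that is not convex fails to be midpoint convex. So if $F$ is not convex, we can choose $m<(a+b)/2$ with $\gamma>0$, and then $\mathbf q$ dominates $M$. If $F$ is not concave, we can choose $m>(a+b)/2$ with $\gamma<0$, and then $M$ dominates $\mathbf q$.

For $\delta\ge0$, a *$\delta$-perturbation* of $\Gamma$ is a $3\times2$ game, not necessarily constant-sum, whose payoffs differ from those of $\Gamma$ by at most $\delta$.

## 3. Intuition and main results

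**Intuition.** Suppose that nearly all row players use $M$. The column players are then almost indifferent, and their state hardly moves. A better reply to this state grows exponentially. But at time $t$ it may be exponentially rare, and then needs a time proportional to $t$ to become common. Once common, it drives the opponent to the other column within a bounded time, and declines again. Thus $M$ should be interrupted only briefly, at geometrically spaced dates.

The first result says that, in any two-player game, the interruptions must add up to at least this much.

**Proposition 1.** *Consider a monotonic dynamics, in continuous or discrete time, in a finite two-player game. Let $d$ be a dominated pure strategy. There is $c>0$, depending only on the game and the dynamics, such that every interior solution satisfies*
$$\liminf_{t\to\infty}\frac{N_d(t)}{\ln t}\ge c .$$

The second shows that this bound is sharp.

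**Proposition 2.** *Consider a regular payoff functional dynamics in discrete time, and assume $\gamma>0$. There are $K,\delta_0>0$ such that, in every $\delta$-perturbation of $\Gamma$ with $\delta\le\delta_0$, and for almost every initial condition,*
$$N_M(t)\le K(\ln t+\delta t)\quad\text{for all large }t.$$

Take $m<(a+b)/2$. In $\Gamma$ itself, $N_M(t)$ is then of exact order $\ln t$, and the rows' average payoff tends to $m$, below the value of the game. The term $\delta t$ gives robustness: for each $\varepsilon>0$, the dominated strategy has a long-run average frequency above $1-\varepsilon$ in an open set of games, again from almost every initial condition.

No smaller game would do. With two rows or one column, a dominated pure strategy is dominated by a pure strategy, hence eliminated.

For mixed strategies there is a dual statement.

**Proposition 3.** *Consider a regular payoff functional dynamics in discrete time, and assume $m>(a+b)/2$ and $\gamma<0$. There are $K,\delta_0>0$ such that the following holds in every $\delta$-perturbation of $\Gamma$, $\delta\le\delta_0$, in which the column player is not indifferent against $M$. Strategy $M$ dominates $\mathbf q$, but for almost every initial condition, $M$ is eliminated, $\mathbf q$ survives, and all limit points of the time average of $\mathbf x$ lie within $K\delta$ of $\mathbf q$.*

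In continuous time we obtain open sets of initial conditions.

**Proposition 4.** *Consider a regular payoff functional dynamics in continuous time in $\Gamma$, with $a$ and $b$ fixed.*

*(i) Assume $m<(a+b)/2$ and $\gamma>0$. Unless $m$ lies in a certain null set, which is empty if $F$ is concave, $N_M(t)=O(\ln t)$ for a nonempty open set of initial conditions.*

*(ii) If $m<(a+b)/2$, or if $\gamma<0$, then $x_M\to0$ and $\liminf x_Tx_B>0$ for a nonempty open set of initial conditions.*

The first case of (ii) shows that (i) does not extend to almost every initial condition in this game. The second gives survival of a mixed strategy dominated by a pure one, in a $3\times2$ game, whenever $F$ is not concave.

**Proof of Proposition 1.** In discrete time, all times below are integers. Write $N=N_d$. Let $J^*$ be the set of pure best replies to $d$, and fix $j^*\in J^*$. Monotonicity at $x_d=1$, compactness and the Lipschitz property give $K,\kappa>0$ such that

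$$
\begin{aligned}
|\tilde g_j-\tilde g_{j^*}|&\le K(1-x_d) &&\text{if } j\in J^*,\\
\tilde g_j-\tilde g_{j^*}&\le-\kappa+K(1-x_d)&&\text{if } j\notin J^*.
\end{aligned}\tag{1}
$$

Increase $K$ so that it bounds all $|g_i-g_d|$. Against any $\mathbf y$, some pure strategy earns more than $d$. By monotonicity and compactness, after decreasing $\kappa$, there is $\varepsilon>0$ such that for every $\bar{\mathbf y}$ some row $i$ satisfies

$$
g_i(\mathbf x,\mathbf y)-g_d(\mathbf x,\mathbf y)\ge\kappa\quad\text{for all }\mathbf x,\text{ whenever }\|\mathbf y-\bar{\mathbf y}\|_1\le\varepsilon. \tag{2}
$$

Choose an integer $\lambda$ with $\kappa(\lambda-2)\ge K+1$, and $\theta>0$ with $e^{2K\theta}-1\le\varepsilon/2$. We claim that for all large $t$,

$$
N(\lambda t)\ge\min\Big\{\frac{\kappa t}{2K},\ N(t)+\theta\Big\}. \tag{3}
$$

Suppose that (3) fails, and let $s\in[t,\lambda t]$. By (1), $y_j(s)=O(e^{-\kappa t/2})$ for $j\notin J^*$. For $j\in J^*$, the ratio $y_j/y_{j^*}$ changes between times $t$ and $s$ by a factor in $[e^{-K\theta},e^{K\theta}]$. So if $t$ is large, $\|\mathbf y(s)-\mathbf y(t)\|_1\le\varepsilon$. By (2), some row $i$ then satisfies

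$$
\ln\frac{x_i(s)}{x_d(s)}\ge\ln\frac{x_i(0)}{x_d(0)}-Kt+\kappa(s-t)\quad\text{on }[t,\lambda t].
$$

For large $t$, the right-hand side is positive on $[(\lambda-1)t,\lambda t]$, so $x_d\le1/2$ there. Hence $N(\lambda t)\ge N(t)+t/2$, contradicting the failure of (3).

Applying (3) at $t=\lambda^k$ gives, by induction, $N(\lambda^k)\ge\theta(k-k_0)$ for some $k_0$ and all $k\ge k_0$. Since $N$ is nondecreasing, we may take $c=\theta/\ln\lambda$. ∎

## 4. Discrete-time dynamics

We work in a $\delta$-perturbation of $\Gamma$, with $\delta\le\delta_0$ and $\delta_0$ small. From now on, the positive constants $c$ and $K$ may change from line to line. They and the constants in $O(\cdot)$ depend only on $a,b,m,F,\tilde F$.

In the coordinates $p=\ln(x_T/x_M)$, $r=\ln(x_B/x_M)$, $v=\ln(y_L/y_R)$, one period of the dynamics is the map

$$
\Phi(p,r,v)=\big(p+G_T(v),\ r+G_B(v),\ v-h(p,r)\big),
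$$

where the functions

$$
G_i=F(U_i(\mathbf y))-F(U_M(\mathbf y)),\qquad h=\tilde F(\tilde U_R(\mathbf x))-\tilde F(\tilde U_L(\mathbf x))
$$

are bounded. We measure how mixed the two populations are by

$$
V=x_T(1-x_T)+x_B(1-x_B),\qquad W=y_Ly_R .
$$

Since $V\ge(1-\max_ix_i)/3$ and $W\ge(1-\max_jy_j)/2$, we have:

$(*)$ A Lipschitz function of $\mathbf x$ that vanishes at the pure strategies is $O(V)$. A Lipschitz function of $\mathbf y$ that vanishes at the pure strategies is $O(W)$.

A subscript $n$ denotes the value in period $n$.

### 4.1 Expansion of volume

The first step shows that the two populations are rarely both mixed. The idea of comparing the expansion of volume with the polynomial size of the reachable region comes from Cheung and Piliouras (2019, 2020). They use it to show that, in suitable zero-sum games, exponential weights with small steps come near pure profiles from a dense set of initial conditions. We need a rate, valid almost everywhere and for any step size.

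**Lemma 1.** *Whatever the sign of $\gamma$, for almost every initial condition, $\sum_{n<t}V_nW_n\le K\ln t$ for all large $t$.*

**Proof.** We have $dy_L/dv=W$. The slopes of $U_T,U_M,U_B$ in $y_L$ are $a-b$, $0$, $b-a$, up to $2\delta$. Hence
$$G_T'\ge cW,\qquad G_B'\le-cW.$$

Let $k_i=\tilde F'(\tilde U_R(\mathbf x))\,\tilde U_R(i)-\tilde F'(\tilde U_L(\mathbf x))\,\tilde U_L(i)$. Along $T,M,B$, the payoff $\tilde U_R$ strictly decreases and $\tilde U_L$ strictly increases. So $k_T-k_M\ge c$ and $k_M-k_B\ge c$, which gives

$$
\partial_ph=x_T\sum_ix_i(k_T-k_i)\ge c\,x_T(1-x_T),\qquad
\partial_rh=x_B\sum_ix_i(k_B-k_i)\le-c\,x_B(1-x_B).
$$

Therefore

$$
\det D\Phi=1+G_T'\,\partial_ph+G_B'\,\partial_rh\ge1+cVW. \tag{4}
$$

The map $\Phi$ is injective. Indeed, if $\Phi(p,r,v)=(p',r',v')$, then
$$v'=v-h\big(p'-G_T(v),\,r'-G_B(v)\big).$$
By the signs above, the right-hand side is strictly increasing in $v$. This determines $v$, hence $p$ and $r$.

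Let $\mathcal B\subset\mathbb R^3$ be a ball and let $D_t=\det D(\Phi^t)$. Since $\Phi$ moves points by a bounded distance, there is a constant $K_{\mathcal B}$ with

$$
\int_{\mathcal B}D_t=\operatorname{vol}\Phi^t(\mathcal B)\le K_{\mathcal B}\,t^3\qquad(t\ge1).
$$

The subset of $\mathcal B$ on which $D_t>t^5$ thus has measure at most $K_{\mathcal B}t^{-2}$. By the Borel–Cantelli lemma, almost every point of $\mathcal B$ satisfies $D_t\le t^5$ for all large $t$. As $VW$ is bounded, (4) gives $\ln D_t\ge c\sum_{n<t}V_nW_n$. Countably many balls cover $\mathbb R^3$, and the change of coordinates preserves null sets. ∎

### 4.2 Takeover by the dominated strategy

Lemma 1 does not say which pure strategies are played. The next two lemmas, which hold for every interior solution and either sign of $\gamma$, will settle this. Put

$$
\rho=x_T+x_B,\quad \sigma=x_T-x_B,\quad \zeta=y_L-y_R,\quad \varphi=\frac{F(a)-F(b)}2,\quad\eta=\tilde F(a)-\tilde F(b),
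$$

and consider the following variant of the usual relative entropy:

$$
E=-\ln x_M-\frac\varphi\eta\ln W\ \ge 0 .
$$

We write $\Delta$ for the increment over one period.

**Lemma 2.** *At every interior state,*

$$
\Delta E=-\gamma\rho+O(V+\sigma^2W+\delta), \tag{5}
$$

$$
\Delta(\sigma\zeta)\le-c\,\sigma^2W+K(V+\delta). \tag{6}
$$

**Proof.** Both $E$ and $\sigma\zeta$ have bounded gradients in $(p,r,v)$, and perturbing the payoffs changes $\Phi$ by $O(\delta)$. We may thus assume $\delta=0$.

Then $\tilde U_R-\tilde U_L=(a-b)\sigma$, so $h$ equals $\sigma$ times a factor in $[c,K]$. Evaluating at pure strategies and using $(*)$, we find

$$
G_T=-\gamma+\varphi\zeta+O(W),\qquad G_B=-\gamma-\varphi\zeta+O(W),
$$
$$
h=\eta\sigma+O(V),\qquad\rho=\sigma^2+O(V),\qquad\Delta\sigma=O(V).
$$

Using $(*)$ once more,

$$
\begin{aligned}
\Delta(-\ln x_M)&=\ln\big(x_Te^{G_T}+x_M+x_Be^{G_B}\big)\\
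&=x_TG_T+x_BG_B+O(V)\\
&=-\gamma\rho+\varphi\sigma\zeta+O(V+\sigma^2W).
\end{aligned}
$$

As a function of $v$, the quantity $-\ln W$ has first derivative $\zeta$ and second derivative $2W$. In particular, $W$ varies by a bounded factor between $v$ and $v-h$. Taylor's formula gives

$$
\Delta(-\ln W)=-\zeta h+O(Wh^2)=-\eta\sigma\zeta+O(V+\sigma^2W).
$$

The terms in $\sigma\zeta$ cancel in $\Delta E$, which proves (5).

By the mean value theorem, $\Delta\zeta=-2\hat Wh$ with $\hat W\ge cW$. Hence $\sigma\Delta\zeta\le-c\sigma^2W$. Together with $\Delta\sigma=O(V)$, this proves (6). ∎

**Lemma 3.** *There is $K_1$ with the following property. For each integer $\ell\ge1$, there is $K(\ell)$ such that, for every interior solution and every $t$,*

$$
\sum_{n<t}V_n\le\frac{K_1}{\ell}N_M(t)+K(\ell)\Big(1+\sum_{n<t}V_nW_n\Big).
$$

**Proof.** Since $b<m<a$, there are $\bar v,c>0$ such that $G_T\ge c$ and $G_B\le-c$ when $v\ge\bar v$, while $G_T\le-c$ and $G_B\ge c$ when $v\le-\bar v$.

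Cut $\{0,\dots,t-1\}$ into consecutive blocks of length $\ell$ and a remainder. The first block, the last block and the remainder contribute at most $3\ell$ to $\sum V_n$. Consider any other block.

If $|v|\le\bar v+2\ell\sup|h|$ throughout the block, then $W$ is bounded below there by a positive constant depending on $\ell$. The block's contribution is then at most $K(\ell)$ times its contribution to $\sum V_nW_n$.

Otherwise, $v\ge\bar v$ throughout the block and its two neighbours, or $v\le-\bar v$ throughout them. We treat the first case; in the second, exchange $T$ and $B$. In each of these periods, $\ln[x_T/(1-x_T)]$ rises by at least $c$ and $\ln[x_B/(1-x_B)]$ falls by at least $c$. Hence

$$
\Delta x_T\ge(1-e^{-c})\,x_T(1-x_T),\qquad-\Delta x_B\ge(1-e^{-c})\,x_B(1-x_B).
$$

Let $n_0$ be the first period of the block. Summing these inequalities, and using that $x_T$ increases and $x_B$ decreases over the three blocks, we get

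$$
\sum_{\text{block}}V_n\le K\big[x_T(n_0+\ell)+x_B(n_0)\big]\le\frac K\ell\Big[\sum_{\text{next block}}\rho_n+\sum_{\text{previous block}}\rho_n\Big].
$$

Each block is a neighbour at most twice, and $\sum_{n<t}\rho_n=N_M(t)$. The result follows. ∎

**Proof of Proposition 2.** As $|\sigma\zeta|\le1$, summing (6) gives
$$\sum_{n<t}\sigma_n^2W_n\le K\Big(1+\delta t+\sum_{n<t}V_n\Big).$$
As $E\ge0$, summing (5) then gives, for a constant $K_2$,

$$
\gamma N_M(t)\le E_0+K_2\Big(1+\delta t+\sum_{n<t}V_n\Big).
$$

Apply Lemma 3 with $\ell$ so large that $K_1K_2/\ell\le\gamma/2$. Every interior solution thus satisfies

$$
N_M(t)\le K\Big(1+E_0+\delta t+\sum_{n<t}V_nW_n\Big).
$$

Lemma 1 concludes the proof, since $1+E_0\le\ln t$ for large $t$. ∎

### 4.3 The dual result

**Proof of Proposition 3.** For small $\delta_0$, strategy $M$ still dominates $\mathbf q$. Fix a solution satisfying the conclusion of Lemma 1. We first show that

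$$
\sum_{n<t}(V_n+W_n)=o(t). \tag{7}
$$

View $\Phi$ as a continuous map on the product of the closed simplices. Any weak limit point $\nu$ of the empirical distributions of the solution is $\Phi$-invariant. By Lemma 1, it is carried by $\{VW=0\}$.

From a point of this set, one population stays at a pure strategy. The other faces constant payoffs, which are pairwise distinct by our assumptions. So the orbit converges to a pure profile. By invariance and dominated convergence,

$$
\int(V+W)\,d\nu=\lim_{n\to\infty}\int(V+W)\circ\Phi^n\,d\nu=0 .
$$

This holds for every $\nu$, which proves (7).

Let $w=\ln(x_M/\sqrt{x_Tx_B})$. Then
$$\Delta w=-\tfrac12(G_T+G_B)=\gamma+O(W+\delta).$$
For small $\delta_0$, (7) implies $w\to-\infty$, hence $x_M\to0$.

Next, $E+w=-\frac12\ln(x_Tx_B)-\frac\varphi\eta\ln W\ge\frac\varphi\eta|v|$, and (5) gives
$$\Delta(E+w)=\gamma x_M+O(V+W+\delta).$$
So $|v_t|\le K\delta t+o(t)$. Since $\Delta v=-\eta\sigma+O(V+\delta)$, it follows that

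$$
\Big|\sum_{n<t}\sigma_n\Big|\le K\delta t+o(t). \tag{8}
$$

With $x_M\to0$, this proves the claim on time averages.

Finally, suppose that $x_Tx_B\to0$. Then $|\ln(x_T/x_B)|\to\infty$. This logarithm has bounded increments, so its sign is eventually constant, and $\sigma_n$ converges to $1$ or to $-1$. For small $\delta_0$, this contradicts (8). Hence $\mathbf q$ survives. ∎

## 5. Continuous-time dynamics

In $\Gamma$, with $G=G_T$, the equations are

$$
\dot p=G(v),\qquad\dot r=G(-v),\qquad\dot v=-h(p,r). \tag{9}
$$

They are invariant under $(p,r,v)\mapsto(r,p,-v)$. The function $G$ is bounded and strictly increasing. The quantity $w=-(p+r)/2$ satisfies $\dot w=\psi(v)$, where

$$
\psi(v)=-\tfrac12[G(v)+G(-v)],\qquad\psi(0)=F(m)-F\big(\tfrac{a+b}2\big),\qquad\psi(\pm\infty)=\gamma .
$$

The flow preserves volume, as Eshel and Akin (1983) observed for the replicator dynamics. The argument of Lemma 1 therefore gives nothing, and we follow the interruptions of $M$ one at a time.

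**Proof of Proposition 4(i).** We first find $\alpha^*>0$ such that

$$
\int_{-\alpha^*}^{\alpha^*}G(v)\,dv=0\qquad\text{and}\qquad\psi(\alpha^*)>0. \tag{10}
$$

Let $A(\alpha)$ be the average of $F(U_T)$ over $v\in[-\alpha,\alpha]$. This $C^1$ function does not depend on $m$. It tends to $F(\frac{a+b}2)>F(m)$ as $\alpha\to0$, and to $F(m)-\gamma<F(m)$ as $\alpha\to\infty$. Let $\alpha^*$ be the smallest solution of $A(\alpha)=F(m)$. The first condition in (10) holds, and
$$\psi(\alpha^*)=-\alpha^*A'(\alpha^*)\ge0.$$

The inequality is strict unless $F(m)$ is a critical value of $A$. By Sard's theorem, and since $F^{-1}$ is $C^1$, this excludes only a null set of values of $m$. If $F$ is concave, nothing need be excluded: $\psi$ is then nondecreasing on $[0,\alpha^*]$, is negative at $0$ and has integral zero, so $\psi(\alpha^*)>0$.

Let $v_0<0$ be the zero of $G$, and let $P(v)=\int_{v_0}^vG$. This function is strictly convex and tends to $+\infty$ as $|v|\to\infty$. For $\alpha>0$, define $\beta(\alpha)$ and $\mu(\alpha)$ by

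$$
P(-\beta(\alpha))=P(\alpha),\quad-\beta(\alpha)<v_0,\qquad\mu(\alpha)=-\frac{G(-\alpha)}{G(\alpha)} .
$$

By (10), $\mu(\alpha^*)>1$, $\beta(\alpha^*)=\alpha^*$ and $\beta'(\alpha^*)=1/\mu(\alpha^*)\in(0,1)$. So there is a compact interval $\mathcal I\subset(0,\infty)$, centred at $\alpha^*$, with
$$\beta(\mathcal I)\subset\operatorname{int}\mathcal I,\qquad\mu_0:=\min_{\mathcal I}\mu>1.$$
The following estimate is proved in the appendix.

**Lemma 4.** *Start at $(p,r,v)=(-w,-w,\alpha)$ with $\alpha\in\mathcal I$. As $w\to\infty$, uniformly in $\alpha$, the solution reaches a point*
$$\big(-w_1,\,-w_1,\,-\beta(\alpha)+o(1)\big),\qquad w_1\ge(\mu_0+o(1))\,w,$$
*after a time at least $cw$, during which $\int\rho\,dt=O(1)$.*

Fix $\mu_1\in(1,\mu_0)$. If $w$ is large enough, the symmetry of (9) lets us apply Lemma 4 indefinitely, with $w$ multiplied by at least $\mu_1$ each time. By time $t$, only $O(\ln t)$ such passages have begun, and each adds $O(1)$ to $N_M$. Hence $N_M(t)=O(\ln t)$.

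The surface $\{p=r,\ v\in\operatorname{int}\mathcal I,\ w\text{ large}\}$ is transverse to the flow, because $\dot p-\dot r>0$ on it. The solutions that cross it therefore fill a nonempty open set. ∎

**Proof of Proposition 4(ii).** Let $u=\ln(x_T/x_B)$, and let $h_*(u)$ be the value of $h$ on the face $x_M=0$. As usual in $2\times2$ games (Hofbauer and Sigmund, 1998), the dynamics on this face has a first integral, here

$$
Q(u,v)=\int_0^v[G(s)-G(-s)]\,ds+\int_0^uh_*(s)\,ds .
$$

Its positive level sets are periodic orbits around the origin.

As $Q\to0$, the time average of $\psi$ along the orbit tends to $\psi(0)$. As $Q\to\infty$, the period tends to infinity. The time per period spent in any fixed strip $|v|\le\bar v$ stays bounded, since $|u|$ is large there and so $|\dot v|\ge c$. The average of $\psi$ therefore tends to $\gamma$. Under either hypothesis of (ii), some orbit $\{Q=Q_0\}$, of period $\tau$, has a negative average of $\psi$.

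In the interior, $x_M\le e^w$. So $(u,v)$ follows the equations of the face up to an error $O(e^w)$, and $\dot Q=O(e^w)$. By continuous dependence, there are $\varepsilon,\kappa>0$ and $\bar w$ such that, from any state with $|Q-Q_0|\le2\varepsilon$ and $w\le\bar w$, the variable $w$ falls by at least $\kappa$ in time $\tau$.

Start with $|Q-Q_0|<\varepsilon$ and $w(0)$ very negative. As long as this estimate applies, the changes in $Q$ over successive intervals of length $\tau$ are bounded by a constant times $e^{w(0)-k\kappa}$, $k=0,1,\dots$ Their sum is less than $\varepsilon$, so by induction the estimate applies forever. Thus $w\to-\infty$ while $u$ stays bounded. ∎

## 6. One population, or three

The logarithm is specific to two populations.

*One population.* In a symmetric game with $\mathbf y=\mathbf x$ and monotonic dynamics, $N_d$ grows linearly for every dominated $d$. Indeed, some $i$ earns more than $d$ against $d$, so $g_i-g_d\ge\kappa-K(1-x_d)$ for some $\kappa,K>0$. If $t$ is large and $N_d(t)\le\kappa t/(4K)$, then $x_i\ge x_d$ throughout $[t/2,t]$. Hence, along every interior solution,
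$$\liminf_{t\to\infty} \frac{N_d(t)}t\ge\min\Big\{\frac\kappa{4K},\frac14\Big\}.$$

*Three populations.* Here $N_d$ may be bounded. Take continuous time, $m<(a+b)/2$ and $\gamma>0$. Let players 3 and 2 play the game $\Gamma$ without $M$, as row and column. Let player 1 receive the row payoffs of $\Gamma$ against player 2, without affecting the others.

On a large periodic orbit of players 2 and 3, the average of $\psi$ is positive, as seen above. By symmetry, $G(v)$ and $G(-v)$ have the same average, which is thus negative. So player 1's frequency of $M$ tends to one exponentially fast, from an open set of initial conditions. This is the argument of Viossat (2011, Proposition 2), with two players generating the periodic opponent.

## 7. Discussion

The discrete-time replicator dynamics eliminates a given dominated strategy once the background fitness $C$ is large enough (Cabrales and Sobel, 1992; Viossat, 2011, Appendix C). Proposition 2 shows how abruptly this can fail. In $\Gamma$, with $m<(a+b)/2$ and $C>-b$, the sign of $\gamma$ is that of $C^*-C$, where

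$$
C^*=\frac{m^2-ab}{a+b-2m}.
$$

If $C>C^*$, concavity of the logarithm gives $\Delta w\le\gamma<0$, and $M$ dies out exponentially from every interior initial condition. If $C<C^*$, it is played all but $O(\ln t)$ of the time from almost every one. In the game of the introduction, $C^*=7/2$.

This threshold is nearly the worst possible. Suppose that the row payoffs of a game lie in $[0,1]$, that $C>0$, and that $\mathbf p$ dominates $d$ by a margin $\varepsilon\in(0,1/2)$. Cartwright and Field (1978) show that a weighted arithmetic mean of numbers at least $C$ exceeds their weighted geometric mean by at most their weighted variance divided by $2C$. Hence

$$
\sum_ip_i\ln(C+U_i)\ge\ln\Big(C+U_d+\varepsilon-\frac1{8C}\Big).
$$

If $C>1/(8\varepsilon)$, then $\sum_ip_i\ln x_i-\ln x_d$ grows linearly, and $d$ is eliminated against any opponent. On the other hand, $\Gamma$ with $a=1$, $b=0$ and $m=\frac12-\varepsilon$ has
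$$C^*=\frac1{8\varepsilon}-\frac12+\frac\varepsilon2.$$
Restricting attention to constant-sum $3\times2$ games, evolving opponents and typical initial conditions thus lowers the required background fitness by less than $1/2$.

Our results have three limits. First, "almost every" cannot be replaced by "every" in Proposition 2: in $\Gamma$, the segment $x_T=x_B$, $y_L=y_R$ is invariant, and a dominated $M$ is eliminated on it. Second, the bounds concern cumulative time, and we do not claim that $x_M(t)$ itself tends to one. Third, we do not know whether, in continuous time, some larger two-player game attains the logarithmic bound from almost every initial condition under regular payoff functional dynamics.

## Appendix. Proof of Lemma 4

Here $w$ denotes the initial value, and all estimates are uniform in $\alpha\in\mathcal I$. Recall that $h$ equals $\sigma$ times a factor in $[c,K]$. We split the passage into three stages.

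*Stage 1: $T$ grows while rare.* As long as $p,r\le-\sqrt w$, both $\rho$ and $|\dot v|$ are $O(e^{-\sqrt w})$. Over a time $O(w)$ in this region, we thus have $v=\alpha+o(1)$ and

$$
\dot p=G(\alpha)+o(1)>0,\qquad\dot r=-\mu(\alpha)G(\alpha)+o(1)<0 .
$$

So $p$ reaches $-\sqrt w$ at time $(1+o(1))\,w/G(\alpha)$. At that time,

$$
r=-(1+\mu(\alpha)+o(1))\,w. \tag{11}
$$

This stage contributes $o(1)$ to $\int\rho\,dt$.

*Stage 2: $T$ becomes common and the opponent switches.* This stage ends when $p$ returns to $-\sqrt w$, or after a time $w^{2/3}$ if that comes first. Since $\dot r$ is bounded, (11) holds throughout. In particular, $r\le-w$.

Let $h_0(p)$ be the value of $h$ at $\mathbf x=(e^p,1,0)/(1+e^p)$. Then $0<h_0(p)\le Ke^p$, and $h_0(p)\to\eta$ as $p\to\infty$. So $\Lambda(p)=\int_{-\infty}^ph_0$ increases from $0$ to $+\infty$. Moreover,

$$
\frac d{dt}\big[\Lambda(p)+P(v)\big]=G(v)\,(h_0-h)=O(x_B)=O(e^{-w}).
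$$

Therefore, throughout the stage,

$$
\Lambda(p)+P(v)=P(\alpha)+o(1). \tag{12}
$$

It follows that $v$ is bounded and $p$ is bounded above. Since $p-r\ge1$, we have $\sigma\ge\rho/3$, hence $\dot v\le-c\rho$. So $v$ decreases, and $\int\rho\,dt=O(1)$.

We now bound the duration. The set $\Omega=\{v:P(v)\le P(0)/2\}$ is a compact interval with $v_0$ in its interior. As $P(\alpha)>P(0)>0$, equation (12) gives $\Lambda(p)\ge P(0)/3$ while $v\in\Omega$. Hence $\rho\ge c$ there, and the time spent in $\Omega$ is $O(1)$.

Before $v$ enters $\Omega$ we have $\dot p\ge c$, and after it leaves we have $\dot p\le-c$. Since $-\sqrt w\le p\le K$, each of these two intervals lasts $O(\sqrt w)$. The whole stage thus lasts $O(\sqrt w)$, and ends with $p=-\sqrt w$. At that time $\dot p\le0$, so $v\le v_0$, and (12) yields $v=-\beta(\alpha)+o(1)$.

*Stage 3: $B$ catches up with $T$.* Write $\beta=\beta(\alpha)\in\mathcal I$. As in Stage 1, while $r\le p\le-\sqrt w$ and over a time $O(w)$, we have $v=-\beta+o(1)$ and

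$$
\dot p=-\mu(\beta)G(\beta)+o(1)<0,\qquad\dot r=G(\beta)+o(1)>0 .
$$

By (11), $p$ and $r$ meet within a time $O(w)$, at the value $-w_1$ given by

$$
w_1=\frac{\mu(\beta)}{1+\mu(\beta)}\,(1+\mu(\alpha))\,w+o(w)\ \ge\ \mu_0w+o(w).
$$

This stage contributes $o(1)$ to $\int\rho\,dt$, which completes the proof. ∎
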